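# Computational Thresholds for Joint Community Detection and Group Synchronization under Multi-Scale Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when group measurements make community detection computationally easier. We study the sparse stochastic group block model with polynomially many communities, over $\mathcal O(d)$, $\mathcal{SO}(d)$ or a finite group. The noise inside communities may be any unimodal law, including mixtures of many precisions and outliers. We give an explicit threshold for recovering the communities, sharp even at constant average degree. From logarithmic degree on, we also give the threshold for recovering communities and group elements together. Above each threshold a polynomial-time algorithm succeeds. Below it, every estimator of coordinate degree $n^{\delta}$ fails. In particular, with $K$ communities and exact measurements in a group of order $M$, joint estimation improves on the two-stage method precisely when $M$ exceeds $\max\{1,n/K^2\}$ by a power of $n$.

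**Keywords:** Community detection, group synchronization, cycle consistency, low-degree lower bounds, Kesten–Stigum threshold

## 1 Introduction

In the joint problem of community detection and group synchronization, $n$ agents belong to $K$ hidden communities and carry hidden elements of a group $\mathcal G$. An edge inside a community measures the ratio of two elements. An edge between communities reports a uniformly random element. Fan, Khoo and Zhao [2] introduced this model with cryo-electron microscopy in mind, and treated it by semidefinite programming.

Chen, Cheng and So [1] called it the *stochastic group block model* (SGBM) and gave a generalized power method for bounded $K$. They asked whether simultaneous estimation can be more efficient than the two-stage method, which clusters the graph and then synchronizes each cluster. They left growing $K$ open. Later work supplied spectral and multi-frequency algorithms [3, 4], and the information-theoretic limit for two communities and a fixed finite group [5].

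When $K$ grows, the obstacle becomes computational. For the graph alone, Chin, Mossel, Sohn and Wein [6] showed that the Kesten–Stigum bound can be beaten once $K\gg\sqrt n$, and proposed a new threshold. Carpentier, Giraud and Verzelen [7] confirmed it for low-degree polynomials, up to logarithmic factors. For synchronization alone, low-degree lower bounds are known in Gaussian multi-frequency models [8, 9], and consistent cycles are known to tolerate many outliers [10, 11, 12].

These results do not say what the measurements are worth to an efficient clustering algorithm. The difficulty is that an edge can be informative in several ways. It may lie inside a community and carry a useless measurement, a rough one, or a very precise one. A lower bound must rule out every way of combining these kinds of evidence.

### 1.1 Contributions

Let $m=n/K$, let $D$ be the average degree, and let $a$ be the average degree inside a community. Let $a(\sigma)$ count only the edges inside a community whose error is at most $\sigma$. Let $v(\sigma)$ be the volume of a ball of radius $\sigma$ in $\mathcal G$.

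- **The community threshold.** Communities can be recovered in polynomial time if
$$a>\sqrt D\qquad\text{or}\qquad a(\sigma)>D^{\log m/\log(n/v(\sigma))}\ \text{ for some }\sigma .$$
If all these inequalities are reversed, low-degree estimators fail (Theorem 1). Thus combining precisions gains nothing over the best single one. For the graph alone, this also removes the logarithmic factors of [6, 7] in the sparse regime.
- **The joint threshold.** Recovering the group elements as well requires exactly one further explicit condition (Theorem 2). We deduce when joint estimation beats the two-stage method (Corollary 1). This answers the question of [1] for polynomially many communities, within the low-degree framework.
- **A lower-bound method.** We bound low-degree correlation by alternating sums of posterior means (Theorem 3). We then estimate these sums using a different $L^p$ norm for each precision (Lemma 2).

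The lower bound builds on two earlier ideas: the recursive expansion of Schramm and Wein [13], and Sohn and Wein's use of orthogonality conditional on the hidden variables [14]. The exponent above has the form of the log-density threshold [15] for a graph on $n/v(\sigma)$ nodes.

### 1.2 Organization

Section 2 collects background, and Section 3 defines the model. The algorithms are in Section 4 and the main theorems in Section 5. Section 6 proves the lower bound, and Section 7 discusses its scope. The remaining proofs are in the Appendix.

### 1.3 Notations

For $d\times d$ matrices, $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)/d$ and $\|X\|^2=\langle X,X\rangle$. Orthogonal matrices thus have norm one. The operator norm is $\|\cdot\|_{\rm op}$. Integrals and densities on $\mathcal G$ refer to the Haar probability measure.

The cycle rank $\mathrm{cyc}$ of a graph is its number of edges, minus its number of nodes, plus its number of components. "With high probability" means with probability $1-o(1)$.

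We fix $\epsilon\in(0,1/10]$ and take $n$ sufficiently large. Constants $c_0,c_1,\dots$ are positive. They depend only on $\epsilon$ and, for $\mathcal O(d)$ and $\mathcal{SO}(d)$, on $d$.

## 2 Preliminaries

#### Groups and noise

The group $\mathcal G$ and its length function are of one of two kinds.

- **(L)** $\mathcal G$ is $\mathcal O(d)$ or $\mathcal{SO}(d)$ with fixed $d\ge2$, and $|R|=\|R-I\|$. A *scale* is any $\sigma\in[0,2]$.
- **(F)** $\mathcal G$ is a finite group of orthogonal $d\times d$ matrices with sum zero, $d\le n^{O(1)}$, and $|R|=2\cdot\mathbf 1\{R\ne I\}$. The scales are $0$ and $2$. The group may depend on $n$.

In both cases $|\cdot|$ is subadditive, is invariant under conjugation and inversion, and satisfies $\|R-I\|\le|R|$. Let $v(\sigma)$ be the Haar measure of the ball $\{|R|\le\sigma\}$. Then $v(\sigma)=\Theta(\sigma^{d(d-1)/2})$ in case (L), and $v(0)=1/|\mathcal G|$ in case (F).

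A law $\nu$ on $\mathcal G$ is *unimodal* if it is a mixture of uniform laws on balls. This covers exact measurements, Haar outliers, every density that decreases with $|R|$, and all mixtures of these.

**Proposition 1.** *Let $\xi\sim\nu$ with $\nu$ unimodal.*

*(i) Apart from a possible atom at $I$ in case (L), $\nu$ has a density $\rho(R)\le 1/v(|R|)$.*

*(ii) $\mathbb E\xi=\kappa I$ for some $\kappa\ge0$, and the total variation distance $\mathrm{TV}$ between $\nu$ and Haar measure is $O(\kappa)$.*

#### Sparse random graphs

**Proposition 2** ([16, Theorems 3.9 and 3.14], [17]). *Let $H\sim G(N,\bar a/N)$, where $\bar a=N^{o(1)}$ tends to a limit in $(1,\infty]$. Fix $\gamma>0$.*

*(i) With high probability, two given nodes are either disconnected or within distance $(1+\gamma)\log N/\log\bar a$.*

*(ii) If the limit is finite, there are $\zeta,\delta>0$, with $\zeta$ independent of $\gamma$, such that the following hold with high probability. One component has $(\zeta+o(1))N$ nodes and all others have $o(N)$. After deleting any at most $\delta N$ nodes and at most $\delta N$ edges, some component still has at least $(\zeta-\gamma)N$ nodes.*

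#### Low-degree estimators

A function of the observations $(A_{ij})_{i<j}$ has *coordinate degree* at most $\Delta$ if it is a sum of bounded measurable functions, each depending on at most $\Delta$ observations [18]. This class contains all polynomials of degree $\Delta$ in the matrix entries. It also contains counts of consistent cycles of length at most $\Delta$, at any tolerance. Failure of low-degree estimators is a standard form of evidence for computational hardness [13, 14].

## 3 Problem formulation

### 3.1 The probabilistic model

The states $z_i=(C(i),R_i)$ are independent and uniform on $[K]\times\mathcal G$. Given them, independently for $i<j$,
$$A_{ij}=\begin{cases}\xi_{ij}R_iR_j^\top,\ \ \xi_{ij}\sim\nu,&\text{with probability }p\text{, if }C(i)=C(j),\\ \text{a Haar element},&\text{with probability }q\text{, if }C(i)\ne C(j),\\ 0,&\text{otherwise,}\end{cases}$$
and $A_{ji}=A_{ij}^\top$. The pairs with $A_{ij}\neq0$ are the *edges*. The noise law $\nu$ is unimodal and may depend on $n$. For $\nu=\delta_I$ this is the SGBM of [1], with independent community labels in place of exactly equal sizes. Put
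$$m=n/K,\qquad a=mp,\qquad D=a+(n-m)q,\qquad a(\sigma)=a\,\nu\{|R|\le\sigma\}.$$

The main theorems concern many communities. A single community serves as an auxiliary case.

- **Setting M:** $n^\epsilon\le K\le n^{1-\epsilon}$, $a\ge1$, and $1+\epsilon\le D\le n^{o(1)}$.
- **Setting S:** $K=1$, $q=0$, $a\to\infty$ and $a=n^{o(1)}$. Here $m=n$ and $D=a$.

In Setting M we have $q=o(p)$, hence $q\le D/n$. Moreover, all communities have size within $m^{2/3}$ of $m$, except with probability $n^{-\omega(1)}$.

### 3.2 The metric of estimation error

The quantities to be estimated are
$$x^{\rm com}_{ij}=\mathbf 1\{C(i)=C(j)\},\qquad x^{\rm joint}_{ij}=\mathbf 1\{C(i)=C(j)\}\,R_iR_j^\top .$$
The second is a block of the matrix $VV^\top$ of [1]. By symmetry we consider $x=x_{12}$, for which $\mathbb E\|x\|^2=1/K$. For an estimator $f$, let
$$\mathrm{Corr}(f)=\frac{\mathbb E\langle f,x\rangle}{\sqrt{\mathbb E\|f\|^2\,\mathbb E\|x\|^2}}.$$

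**Definition 1.** An estimator achieves *weak recovery* if $\mathrm{Corr}(f)=\Omega(1)$, and *strong recovery* if $\mathbb E\|f-x\|^2=o(1/K)$. The target $x$ is *low-degree hard* if, for some fixed $\delta>0$, every $f$ of coordinate degree at most $n^\delta$ has $\mathrm{Corr}(f)\le n^{-\delta}$.

**Definition 2.** Let $\theta_N(\sigma)=\log m/\log(N/v(\sigma))$, which is $0$ if $v(\sigma)=0$. Define
$$\Gamma_{\rm com}=\max\Big\{\log_Da-\tfrac12,\ \sup_\sigma\big[\log_Da(\sigma)-\theta_n(\sigma)\big]\Big\},$$
$$\Gamma_{\rm syn}=\max\Big\{\log_a(\kappa a)-\tfrac12,\ \sup_\sigma\big[\log_aa(\sigma)-\theta_m(\sigma)\big]\Big\}.$$

## 4 A methodology based on paths and cycles

The algorithms know the model parameters and use real arithmetic. They first relabel the nodes at random, so they perform equally well on all pairs. The first two estimate $x^{\rm com}$ in Setting M and $x^{\rm joint}$ in Setting S.

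The first is a version of the self-avoiding walk estimator of [19].

**Algorithm 1 (Path sums).**

1. In Setting S, put $B_{ij}=A_{ij}$ and $a'=\kappa a$.
2. In Setting M, let $\gamma=\epsilon^2/2$. Draw independent $\zeta_{ij}=\zeta_{ji}$, equal to $\gamma$ with probability $q/\gamma$ and to $0$ otherwise. Put
$$B_{ij}=\frac{\mathbf 1\{A_{ij}\ne0\}-\zeta_{ij}}{\sqrt{1+\gamma}},\qquad a'=\frac{m(p-q)}{\sqrt{1+\gamma}}.$$
3. Let $k=\lceil 2\log n/(\epsilon\log D)\rceil$. Return $f_{ij}=m\,a'^{-k}\sum_PB_P$. The sum is over self-avoiding paths of length $k$ from $i$ to $j$, and $B_P$ is the ordered product along $P$.

**Proposition 3.** *Suppose that $a\ge D^{1/2+\epsilon}$ in Setting M, or $\kappa a\ge D^{1/2+\epsilon}$ in Setting S. Then Algorithm 1 runs in expected polynomial time and achieves weak recovery. If $D\to\infty$, it achieves strong recovery.*

The second algorithm combines the cycle test suggested in [10], recursive spectral cutting [20], and random pivots as in [1]. Let $\phi=m^{-c_1/2}$, where $c_1$ is fixed in (8), and let $T=\lceil3\phi^{-1}\log n\rceil$.

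**Algorithm 2 (Cycle filter at scale $\sigma$).**

1. Let $\ell=\lfloor(1+\epsilon/2)\log m/\log a(\sigma)\rfloor+1$. Keep an edge if it lies on a cycle with at most $\ell$ edges whose product $R$ of measurements satisfies $|R|\le\ell\sigma$.
2. Partition the kept graph into components. While the lazy random walk on some part has spectral gap below $\phi$, remove a Cheeger sweep cut of that part and pass to components again.
3. In each part, draw a pivot from the stationary law. From each node $i$, sample a lazy walk conditioned to be at the pivot at time $T$. Let $\widehat R_i$ be the product of the measurements along it. A singleton is its own pivot.
4. In Setting M, return $f_{ij}=\mathbf 1\{i,j\text{ lie in one part of size at most }2m\}$. In Setting S, return $f_{ij}=\widehat R_i\widehat R_j^\top$.

**Proposition 4.** *In either setting, suppose that $a(\sigma)\ge D^{\theta_n(\sigma)+\epsilon}$. Then Algorithm 2 runs in expected polynomial time and achieves weak recovery. If $D\to\infty$, it achieves strong recovery.*

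The last algorithm turns an approximate community into an exact one by a thresholded power iteration, in the spirit of [1]. The constant $c_2$ is fixed in Section 5.2.

**Algorithm 3 (Joint recovery at node 1).**

1. Run Algorithm 1 or 2 in Setting M, and put $S=\{j:f_{1j}>1/2\}$.
2. Repeat $\lceil\log_2n\rceil$ times: replace $S$ by the set of nodes with at least $c_2a$ neighbors in $S$.
3. If $1\notin S$ or $\big||S|-m\big|>m^{2/3}$, return zero. Otherwise run Algorithm 1 or 2 in Setting S on the data inside $S$. Project its estimates onto the unit ball, and return zero for $j\notin S$.

## 5 Main result

### 5.1 Statement of the main result

**Theorem 1 (Communities).** *Consider Setting M, with any unimodal noise.*

*(i) If $\Gamma_{\rm com}\ge\epsilon$, weak recovery of $x^{\rm com}$ is possible in expected polynomial time. So is strong recovery, if $D\to\infty$.*

*(ii) If $\Gamma_{\rm com}\le-\epsilon$, then $x^{\rm com}$ is low-degree hard.*

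**Theorem 2 (Joint recovery).** *Consider Setting M, with any unimodal noise and $a\ge(1+\epsilon)\log m$.*

*(i) If $\min\{\Gamma_{\rm com},\Gamma_{\rm syn}\}\ge\epsilon$, Algorithm 3 runs in expected polynomial time. It finds the community of node 1 exactly with high probability, and achieves strong recovery of $x^{\rm joint}$.*

*(ii) If $\min\{\Gamma_{\rm com},\Gamma_{\rm syn}\}\le-\epsilon$, then $x^{\rm joint}$ is low-degree hard.*

The first stage of a two-stage method sees only the graph. To compare with it, put
$$\Gamma_{\rm graph}=\log_Da-\min\{1/2,\ \log m/\log n\}.$$

**Corollary 1 (Joint versus two-stage).** *Consider Setting M.*

*(i) For estimators that see only the graph, Theorem 1 holds with $\Gamma_{\rm graph}$ in place of $\Gamma_{\rm com}$.*

*(ii) If $\nu$ has density at most $n^{o(1)}\max\{1,n/K^2\}$, then $\Gamma_{\rm com}=\Gamma_{\rm graph}+o(1)$. The measurements then do not move the threshold.*

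*(iii) Let $K=n^\chi$, and let $\nu$ be uniform on a ball of volume $n^{-\mu}$, where $\chi,\mu>0$ are fixed. This includes exact measurements in a group of order $n^\mu$. Then the threshold in both theorems is*
$$\frac{\log a}{\log D}=\min\Big\{\frac12,\ \frac{1-\chi}{1+\mu}\Big\}.$$
*It lies below the threshold for the graph exactly when $\mu>\max\{0,1-2\chi\}$.*

**Remark 1.** The best scale can be an intermediate one. Take $\mathcal{SO}(3)$, $K=\sqrt n$ and $a=16$. Let the noise be Haar, uniform within radius $n^{-1/3}$, or uniform within radius $n^{-2/3}$, with probabilities $1/2$, $3/8$ and $1/8$. These three scales tolerate average degrees up to $16^2$, $8^4$ and $2^6$, respectively. The threshold is therefore $D=4096$, against $D=256$ for the graph alone.

**Remark 2.** The hard phase contains statistically solvable instances. At constant degree, exhaustive search on the graph recovers a constant fraction of the labels for every fixed $a>14$ [6, Theorem 1.7].

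### 5.2 Proofs of Theorems 1 and 2

The following lower bound is proved in Section 6.

**Proposition 5.** *In Setting M with $\Gamma_{\rm com}\le-\epsilon$, both targets are low-degree hard. In Setting S with $\Gamma_{\rm syn}\le-\epsilon$, so is $x^{\rm joint}$. The exponent $\delta$ depends only on $\epsilon$.*

*Proof of Theorem 1.* If $\Gamma_{\rm com}\ge\epsilon$, then Proposition 3 or 4 applies with $\epsilon/2$ in place of $\epsilon$. Part (ii) is contained in Proposition 5. ∎

*Proof of Theorem 2.* Let $\mathcal I$ be the community of node 1. Given $C$, the states and data inside $\mathcal I$ follow Setting S on $|\mathcal I|$ nodes, independently of all other data. When $\big||\mathcal I|-m\big|\le m^{2/3}$, either hypothesis on $\Gamma_{\rm syn}$ passes to this instance with $\epsilon/2$.

(i) By Theorem 1, the initial error set $E=S\triangle\mathcal I$ has size $o(m)$ with high probability. For small constants $c_2$ and $c_3$, the following also hold with high probability.

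- Every node of $\mathcal I$ has at least $2c_2a$ neighbors in $\mathcal I$. By Chernoff's bound, each node fails with probability at most $\exp(-(1-2c_2\log\frac{e}{2c_2}-o(1))a)=o(1/m)$.
- Every other node has $O(1)$ neighbors in $\mathcal I$, since the mean is at most $n^{-\epsilon+o(1)}$.
- Every nonempty set of $s\le c_3m$ nodes spans fewer than $c_2as/20$ edges. A given set fails with probability at most $(10ec_3/c_2)^{c_2as/20}\le n^{-2s}$, because $a\ge\epsilon\log n$.

By the first two properties, a node that is misclassified after an update has at least $c_2a/2$ neighbors in $E$. Suppose there were $t=\lceil|E|/2\rceil\ge1$ such nodes. Together with $E$ they would form a set of at most $3t$ nodes spanning at least $c_2at/4$ edges. This contradicts the third property. Hence each update at least halves the error, and step 2 ends with $S=\mathcal I$.

On the data inside $\mathcal I$, Proposition 3 or 4 gives mean squared error $o(1)$ per pair. Projection onto the unit ball does not increase it. The event $S\neq\mathcal I$ has probability $o(1)$ and costs $O(m)$ in total squared error. Hence $\mathbb E\sum_{j\ne1}\|f_{1j}-x_{1j}\|^2=o(m)$, which is strong recovery. The running time is polynomial even if $S$ is wrong: since $a\ge D^\epsilon$, step 3 enumerates only paths of length $O(\log n/\log D)$.

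(ii) If $\Gamma_{\rm com}\le-\epsilon$, apply Proposition 5 directly. Otherwise, let $\mathcal F$ be generated by $C$ and all observations not inside $\mathcal I$. Fixing these does not increase coordinate degree. Outside an event of probability $n^{-\omega(1)}$, Proposition 5 in Setting S gives, for some $\delta>0$ and every $f$ of degree at most $n^\delta$,
$$\mathbb E[\langle f,x\rangle\mid\mathcal F]\le n^{-\delta}\,\mathbf 1\{2\in\mathcal I\}\,\mathbb E[\|f\|^2\mid\mathcal F]^{1/2}.$$
Taking expectations and applying Cauchy–Schwarz gives $\mathrm{Corr}(f)\le n^{-\delta}+n^{-\omega(1)}$. ∎

*Proof of Corollary 1.* The function $t\mapsto-t/\log D-\log m/(\log n+t)$ decreases on $t\ge0$. So if $\nu$ is uniform on a ball, the supremum in $\Gamma_{\rm com}$ is attained at that ball.

For Haar noise this gives $\Gamma_{\rm com}=\Gamma_{\rm graph}$. The measurements can then be simulated from the graph, which proves (i). The same observation proves (iii), where $\kappa\to1$ and so $\Gamma_{\rm syn}\ge1/2-o(1)$ in Theorem 2.

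In (ii), a scale with $a(\sigma)\ge1/D$ has $n/v(\sigma)\le n^{o(1)}\max\{n,m^2\}$. It therefore contributes at most $\Gamma_{\rm graph}+o(1)$. Every other scale contributes at most $-1<\Gamma_{\rm graph}$. Taking $\sigma=2$ shows $\Gamma_{\rm com}\ge\Gamma_{\rm graph}$. ∎

## 6 The low-degree lower bound

### 6.1 A bound by posterior means

For a set $\alpha$ of pairs, write $A_\alpha=(A_e)_{e\in\alpha}$, and let $\mathbf 1_\alpha$ indicate that all these observations are nonzero. Define
$$\widehat x_\beta=\mathbb E[x\mid A_\beta],\qquad \psi_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\,\widehat x_\beta .$$
The next result makes no assumption on the law of the hidden variable.

**Theorem 3.** *Let the $A_e$ be independent given $z$, with $\Pr(A_e\ne0\mid z)\le p<1$. Let $x$ be a bounded function of $z$. Every $f$ of coordinate degree at most $\Delta$ satisfies*
$$(\mathbb E\langle f,x\rangle)^2\le\mathbb E\|f\|^2\sum_{|\alpha|\le\Delta}(1-p)^{-|\alpha|}\,\mathbb E\big[\mathbf 1_\alpha\|\psi_\alpha\|^2\big].$$

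*Proof.* Let the operator $\Pi_e$ set the argument $A_e$ to zero, and let $\nabla_\alpha=\prod_{e\in\alpha}(\mathrm{Id}-\Pi_e)$. Then
$$f=\sum_{|\beta|\le\Delta}f_\beta,\qquad f_\beta=\nabla_\beta\prod_{e\notin\beta}\Pi_ef,\qquad \sum_{\beta\supseteq\alpha}f_\beta=\nabla_\alpha f .$$
Since $f_\beta$ depends only on $A_\beta$, we have $\mathbb E\langle f_\beta,x\rangle=\mathbb E\langle f_\beta,\widehat x_\beta\rangle=\sum_{\alpha\subseteq\beta}\mathbb E\langle f_\beta,\psi_\alpha\rangle$. Also, $\nabla_\alpha f$ vanishes unless $\mathbf 1_\alpha=1$. Hence
$$\mathbb E\langle f,x\rangle=\sum_{|\alpha|\le\Delta}\mathbb E\langle\nabla_\alpha f,\mathbf 1_\alpha\psi_\alpha\rangle.\tag{1}$$

Given $z$, take the orthogonal Efron–Stein decomposition $f=\sum_\alpha f^{(\alpha)}$. Averaging the coordinates outside $\alpha$ leaves the terms indexed by subsets of $\alpha$. The operator $\nabla_\alpha$ kills those indexed by proper subsets. So $\nabla_\alpha f$ may be replaced by $\nabla_\alpha f^{(\alpha)}$ in (1).

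Still given $z$, let $h$ be a mean-zero function of $A_e$, and let $\pi=\Pr(A_e\ne0\mid z)$. By Cauchy–Schwarz,
$$(1-\pi)^2\|h(0)\|^2=\|\mathbb E[h\mathbf 1_e]\|^2\le\pi\big(\mathbb E\|h\|^2-(1-\pi)\|h(0)\|^2\big).$$
Therefore $\mathbb E\|h-h(0)\|^2=\mathbb E\|h\|^2+\|h(0)\|^2\le\mathbb E\|h\|^2/(1-\pi)$. As $\nabla_e$ kills constants, its squared operator norm is at most $(1-p)^{-1}$. The tensor product $\nabla_\alpha$ thus has squared norm at most $(1-p)^{-|\alpha|}$.

Now apply Cauchy–Schwarz to (1), using $\sum_\alpha\mathbb E\|f^{(\alpha)}\|^2=\mathbb E\|f\|^2$. ∎

### 6.2 Reduction to threads

Assume from now on the hypotheses of Proposition 5.

We may assume that $\nu$ has a bounded density $\rho$. Indeed, in case (L), replace each radius $\sigma$ in the mixture by $\max\{\sigma,t\}$. This increases neither $a(\cdot)$ nor $\kappa$, and the bounds below do not depend on $t$. Letting $t\downarrow0$ gives the bound for continuous $f$. Approximating each summand in $L^2$ gives it for all $f$.

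Put $\lambda=a/D$. Given $z$, the density of $A_{ij}$ at $y\in\mathcal G$ is $(D/n)\,w(z_i,z_j;y)$, where
$$w=\lambda\mathsf N+(1-\lambda)\tfrac K{K-1}\mathbf 1\{C(i)\ne C(j)\},\qquad \mathsf N=K\,\mathbf 1\{C(i)=C(j)\}\,\rho(yR_jR_i^\top).$$
The second term of $w$ is absent in Setting S. The average of $w$ over either state is $1$. Writing $Z_\beta=\mathbb E_z\prod_{e\in\beta}w_e$, we have
$$\widehat x_\beta=\frac{\mathbb E_z[x\prod_{e\in\beta}w_e]}{Z_\beta}\ \text{ when }\mathbf 1_\beta=1,\qquad \mathbb E[\mathbf 1_\alpha\|\psi_\alpha\|^2]=\Big(\frac Dn\Big)^{|\alpha|}\int Z_\alpha\|\psi_\alpha\|^2\,dy.\tag{2}$$

Call a kernel *invariant* if it is unchanged when the community names are permuted and both group elements are multiplied on the right by a common element. These maps preserve the uniform law and act transitively on states. This yields the following fact.

**(I)** If a law on states has density proportional to a product of invariant kernels over the edges of a graph, then each state is uniform. States in different components are independent.

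Call $\alpha$ *admissible* if it is connected, contains nodes 1 and 2, and has no leaf other than possibly these two. Every other nonempty $\alpha$ has $\psi_\alpha=0$. Indeed, if $\alpha$ does not connect 1 and 2, then $\widehat x_\beta=\mathbb Ex$ for all $\beta\subseteq\alpha$, by (I). If $\alpha$ has a further component or leaf, then one of its edges affects no $\widehat x_\beta$, and the alternating sum cancels.

An admissible graph splits into *threads*. These are the maximal paths, possibly closed, whose inner nodes have degree two and differ from 1 and 2. A thread is *long* if it has at least two edges. For a thread $P$, let $w_P$ be the average of $\prod_{e\in P}w_e$ over the inner states, and let $u_P=w_P-1$.

### 6.3 Combining different scales

The next lemma splits a thread according to its least precise measurement. It is the only place where the threshold conditions are used. Put $\eta=\epsilon/3$ and $\Lambda=\Delta D^2nm^{-\eta}$, and note that $\Lambda\ge K$.

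**Lemma 1.** *There are constants $c_0\le1$ and $L$ with the following property. For every thread $P$ of length $2\le k\le\Delta$, we have $w_P\ge c_0$. Moreover, $|u_P|$ is bounded by a sum of at most $L$ nonnegative invariant kernels $h$, each with an exponent $s\in[0,1]$ such that:*

*(a) $s=1$ or $c_0h\le w_P$;*

*(b) $(\mathbb E_{z,z'}h)^{1+s}\le D^{-(1+\eta)k}$ for all measurements $y$;*

*(c) $\int h^{1+s}\,dy\le\Lambda D^{-(1+\eta)k}$ for all end states $z,z'$.*

Fix an admissible $\alpha$ with at most $\Delta$ edges. Let $\mathcal P$ be its set of long threads, and $\alpha_0$ its set of remaining edges. Fix $\beta\subseteq\alpha_0$. For $S\subseteq\mathcal P$, write $Z_S$, $\mathrm{cyc}(S)$ and $\mathbb E_S$ for the normalizing constant, cycle rank and posterior expectation of $\beta\cup S$. Put
$$u^S=\prod_{P\in S}u_P,\qquad w^S=\prod_{P\in S}w_P,\qquad g(S)=\prod_{P\in S}\frac{L^2}{c_0}D^{-(1+\eta)|P|}.$$

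**Lemma 2.** *For disjoint $S,U\subseteq\mathcal P$, and any measurements on $\beta\cup S$ with $Z_S>0$,*
$$\int\frac{(\mathbb E_S|u^U|)^2}{\mathbb E_Sw^U}\,dy_U\le g(U)\,\Lambda^{\mathrm{cyc}(S\cup U)-\mathrm{cyc}(S)}.$$

*Proof.* Let $t=|U|$. At the cost of a factor $L^{2t}$, we may replace each $|u_P|$ by one kernel from Lemma 1. Number these kernels $h_1,\dots,h_t$ so that $s_1\le\dots\le s_t$. Put $s_0=0$, $s_{t+1}=1$, $W_0=1$ and $W_j=\mathbb E_S[h_1\cdots h_j]$.

By (a) and $w_P\ge c_0$, we have $\mathbb E_Sw^U\ge c_0^tW_j$ whenever $s_j<1$. The weights $s_{j+1}-s_j$ sum to one and vanish when $s_j=1$. So wherever $W_t>0$,
$$\frac{W_t^2}{\mathbb E_Sw^U}\le\frac{c_0^{-t}\,W_t^2}{\prod_{j=0}^tW_j^{s_{j+1}-s_j}}=c_0^{-t}\prod_{j=1}^t\Big(\frac{W_j}{W_{j-1}}\Big)^{1+s_j}.$$

The ratio $W_j/W_{j-1}$ is the mean of $h_j$ under a law of the form in (I). Its graph consists of $\beta\cup S$ and the first $j-1$ threads. This law does not depend on the measurements of threads $j,\dots,t$.

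Integrate over the threads in the order $t,t-1,\dots,1$. If thread $j$ joins two components, its ends are independent and uniform, so (b) bounds its factor. Otherwise it raises the cycle rank by one, and Jensen's inequality with (c) bounds its integral. ∎

**Lemma 3.** *If $\alpha$ has $J$ threads, then*
$$\int Z_\alpha\|\psi_\alpha\|^2\,dy\le4^J(J+1)^{2J}\,g(\mathcal P)\,\Lambda^{\mathrm{cyc}(\alpha)}.$$

*Proof.* An incomplete thread does not affect a posterior mean, because its leaves can be averaged out. The signs of the proper subsets of a thread sum to $-1$. Therefore
$$\psi_\alpha=\sum_{\beta\subseteq\alpha_0}(-1)^{|\alpha_0\setminus\beta|}\psi^\beta_{\mathcal P},\qquad\text{where}\quad\psi^\beta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\widehat x_{\beta\cup S'}.\tag{3}$$

Fix $\beta$. Adding an edge $e$ to a graph multiplies $Z$ by the posterior mean of $w_e$. The integral of this factor over $y_e$ is $1$ if $e$ joins two components, and at most $K\le\Lambda$ otherwise. Hence
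$$\int Z_\emptyset\,dy_\beta\le\Lambda^{\mathrm{cyc}(\emptyset)},\qquad\int Z_\alpha\,dy_{\alpha_0\setminus\beta}\le\Lambda^{\mathrm{cyc}(\alpha)-\mathrm{cyc}(\mathcal P)}Z_{\mathcal P}.\tag{4}$$
Here $\emptyset$ is the empty set of long threads, so it refers to the graph $\beta$.

We claim that, for every $S\subseteq\mathcal P$,
$$\sum_{S'\subseteq S}Z_{S'}\,\psi^\beta_{S'}\,\mathbb E_{S'}u^{S\setminus S'}=Z_\emptyset\,\mathbb E_\emptyset[x\,u^S].\tag{5}$$
To see this, sum both sides over $S\subseteq Q$ and use $w_P=1+u_P$. The left side gives $Z_Q\sum_{S'\subseteq Q}\psi^\beta_{S'}=Z_Q\,\widehat x_{\beta\cup Q}$, and so does the right side. This holds for every $Q\subseteq\mathcal P$, so Möbius inversion proves (5).

Define $b_S\ge0$ by
$$\int Z_S\|\psi^\beta_S\|^2\,dy=b_S^2\,g(S)\,\Lambda^{\mathrm{cyc}(S)}.$$
Isolate the term $S'=S$ in (5), and divide by $\sqrt{Z_S}=\sqrt{Z_{S'}\mathbb E_{S'}w^{S\setminus S'}}$. The triangle inequality in $L^2(dy)$, Lemma 2, $\|x\|\le1$ and the first bound in (4) give
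$$b_S\le1+\sum_{S'\subsetneq S}b_{S'}.$$
By induction $b_S\le(|S|+1)^{|S|}$, since $1+\sum_{j<t}\binom tjt^j\le(t+1)^t$. Finally, apply the second bound in (4) to each of the at most $2^J$ terms in (3). ∎

### 6.4 Proof of Proposition 5

Let an admissible $\alpha$ have cycle rank $r$ and $J$ threads. The threads have $J-r+1$ distinct end nodes, and all but two of these have degree at least three. Thus $2J\ge3(J-r-1)+2$, which gives $J\le3r+1$.

Such a graph is specified by three choices:

- the pattern of thread ends, in at most $(\Delta+1)^{2J}$ ways;
- the lengths of the threads;
- the names of the nodes other than 1 and 2, in at most $n^{|\alpha|-r-1}$ ways.

In (2), a thread of length $k$ carries a factor $D^k$. After Lemma 3, summing over the length of one thread gives, up to a constant,
$$D+\sum_{k\ge2}D^{-\eta k}=O(D).$$
Therefore
$$\sum_{0<|\alpha|\le\Delta}\mathbb E[\mathbf 1_\alpha\|\psi_\alpha\|^2]\le\frac1n\sum_{r\ge0}(c_4D\Delta^4)^{3r+1}\,(\Delta D^2m^{-\eta})^r .$$

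Take $\Delta=\lfloor m^{\eta/20}\rfloor$. Since $D=m^{o(1)}$, the series has ratio $o(1)$, and the right side is at most $\sqrt m/n$. Also $(1-p)^{-\Delta}\le2$. Theorem 3 now gives
$$\mathrm{Corr}(f)^2\le2K\|\mathbb Ex\|^2+2m^{-1/2}.$$
The first term is zero for $x^{\rm joint}$. For $x^{\rm com}$ in Setting M it is $2/K\le2n^{-\epsilon}$. As $m\ge n^\epsilon$, the proposition follows. ∎

## 7 Discussions and Conclusion

With polynomially many communities, two mechanisms account for the whole phase diagram: averaging along paths, and testing short cycles at one scale. Measurements of fixed precision do not move the computational threshold for clustering. This contrasts with bounded $K$, where they improve the conditions for exact recovery [1, 5]. Polynomial precision can change the exponent of the threshold.

The hardness statements are unconditional for low-degree estimators, but they are only evidence about general polynomial-time algorithms. The algorithms run in polynomial time, not in the nearly linear time of [1].

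Several cases remain open: the critical window, polynomial average degree, and the joint threshold at bounded degree. Another is noise that accumulates quickly along paths, such as Hamming noise on large permutations. Theorem 3 still applies there, but we do not know whether single cycles remain optimal.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Only balls of radius at least $|R|$ contribute to the density at $R$, which gives (i).

Part (ii) is immediate in case (F), where $\kappa$ is the weight of radius zero. In case (L), $\mathbb E\xi$ is symmetric and commutes with $\mathcal G$, so it is scalar.

The balls are superlevel sets of the trace. Let $\Phi(t)$ be the integral over $[0,t]$ of the decreasing rearrangement of $\mathrm{tr}(R)/d$. This function is concave and not identically zero, with $\Phi(0)=\Phi(1)=0$. Hence $\Phi(t)\ge c_5t(1-t)$.

The uniform law on a ball of volume $t$ therefore has $\kappa=\Phi(t)/t\ge c_5(1-t)$, with $\kappa=1$ at $t=0$. Its distance from Haar measure is $1-t$. Averaging over the mixture proves (ii). ∎

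### A.2 Proof of Proposition 3

In both settings the $B_{ij}$ are independent given $z$, and
$$\mathbb E[B_{ij}\mid z]=\frac{a'}m\,x_{ij},\qquad\mathbb E[\|B_{ij}\|_{\rm op}^2\mid z]\le\Pr(A_{ij}\ne0\mid z).\tag{6}$$
Moreover, $\varrho:=D/a'^2\le D^{-\epsilon}$, so $\varrho^k\le n^{-2}$. We also have $k=O(\log n)$ and $D^k=n^{O(1)}$. The support of $B$ has average degree $O(D)$, so its paths of length $k$ can be listed in expected polynomial time.

There are $(1-o(1))n^{k-1}$ paths from 1 to 2, and each lies in one community with probability $K^{-k}$. Hence $\mathbb E\langle f,x\rangle=(1-o(1))/K$.

For the second moment, consider two paths $P,P'$. The $t$ edges of $P'$ outside $P$ form $j$ *excursions*: subpaths with ends on $P$ and inner nodes off $P$. Call the ordered list of their end positions and lengths the *pattern*. There are at most $(k+1)^{3j}$ patterns with $j$ excursions.

Condition on $z$ in $\langle B_P,B_{P'}\rangle$. Replace each unshared factor by its mean, bound by operator norms, and use (6). An excursion of length $l$, summed over its inner nodes and averaged over their states, contributes at most
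$$n^{l-1}(a'/m)^lK^{-(l-1)}=a'^{\,l}/m.$$
The path $P$ then contributes at most $n^{k-1}(D/n)^{k-t}(a'/n)^t$. So one pattern contributes at most
$$K^{-1}\varrho^{k-t}m^{1-j}\tag{7}$$
to $\mathbb E\|f\|^2$.

The term $j=0$ and all terms with $j\ge2$ total $o(1/K)$. If $j=1$, self-avoidance forces the excursion to replace a subpath of $P$ of length $t$. This leaves $k-t+1$ patterns. Summing (7) gives
$$K\,\mathbb E\|f\|^2\le(1-\varrho)^{-2}+o(1).$$
Hence $\mathrm{Corr}(f)\ge1-\varrho-o(1)$. If $D\to\infty$, then $\varrho\to0$ and $K\,\mathbb E\|f-x\|^2\to0$. ∎

### A.3 Proof of Proposition 4

Write $\theta=\theta_n(\sigma)$. Since $a(\sigma)\le D$, we have $\theta+\epsilon\le1$. Also $\ell=O(\log n)$ and
$$D^\ell\le D\,m^{(1+\epsilon/2)/(\theta+\epsilon)}.$$
So the cycles can be listed in expected polynomial time. The conditioned walks can be sampled from powers of the transition matrix.

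If $v(\sigma)>0$, then $v(\sigma)=nm^{-1/\theta}$, and $\frac{1+\epsilon/2}{\theta+\epsilon}-\frac1\theta\le-\epsilon/2$. Since $v(\ell\sigma)\le n^{o(1)}v(\sigma)$, in all cases
$$\ell D^\ell v(\ell\sigma)\le n\,m^{-\epsilon/2+o(1)}.$$

*Few bad edges are kept.* In Setting M, give cost $1$ to edges between communities and cost $0$ to the others. In Setting S, give edge $e$ the cost $|\xi_e|$. We claim that, for some constant $c_1$,
$$\mathbb E[\text{total cost of kept edges}]\le nm^{-c_1}.\tag{8}$$

In Setting M, the expected number of $k$-cycles with a marked edge between communities is at most $n^k(D/n)^{k-1}q\le D^k$. The product along such a cycle is Haar, so it passes the test with probability $v(\ell\sigma)$. This gives (8).

In Setting S, the expected number of $k$-cycles with a marked edge $e$ is at most $D^k$. By Proposition 1(i), the probability that the cycle passes and $v(|\xi_e|)\ge m^{-\epsilon/4}$ is at most $m^{\epsilon/4}v(\ell\sigma)$. Every edge with $v(|\xi_e|)<m^{-\epsilon/4}$ has cost $m^{-\Omega(1)}$. This gives (8) again.

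*Few edges are cut.* By Cheeger's inequality, each cut in step 2 has at most $2\sqrt\phi$ times as many edges as the volume of its smaller side. Charge these edges to the edge ends on that side. Each end is charged $O(\log n)$ times, because the volume of its part at least halves each time. The expected number of cut edges is thus $O(nD\sqrt\phi\log n)=o(n)$.

*The parts are nearly pure.* Each part has spectral gap at least $\phi$ and stationary probabilities at least $n^{-2}$. So its $T$-step transition probabilities are at least half the stationary ones. After averaging over the pivot, the law of the walk from $i$ is at most twice that of an unconditioned walk.

Weight each starting node by its degree and use stationarity. The expected total cost of all walks is then at most $2T$ times the bound in (8), which is $o(n)$.

In Setting M, it follows that in expectation only $o(n)$ nodes lie outside their pivot's community. A part larger than $2m$ has at least a third of its nodes of this kind, so such parts hold $o(n)$ nodes in all. In Setting S, if $i$ has pivot $u$, then $\|\widehat R_i-R_iR_u^\top\|$ is at most the cost of its walk.

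*The parts are large.* Fix a community, with $N=(1+o(1))m$ nodes. Its edges with $|\xi_e|\le\sigma$ form a graph $H\sim G(N,a(\sigma)/m)$. Every cycle of $H$ with at most $\ell$ edges passes the test.

If an edge $e$ of $H$ is neither a bridge nor kept, its ends are at finite distance at least $\ell$ in $H-e$. By Proposition 2(i), this has conditional probability $o(1)$. Let $F$ consist of these edges and the edges of $H$ cut in step 2. Then $\mathbb E|F|=o(m\,a(\sigma))$. Passing to subsequences, we have two cases.

Suppose first that $a(\sigma)\to\infty$, which is equivalent to $D\to\infty$. Fix $\delta>0$. By Chernoff's bound and a union bound over $4^N$ choices, with high probability any two disjoint sets of $\delta N$ nodes are joined by $\Omega(m\,a(\sigma))$ edges of $H$. Deleting $F$ and the at most $N$ bridges therefore leaves a component with $(1-o(1))N$ nodes. This component lies in one part.

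Combined with the purity bounds, this gives $\mathbb E\sum_{i\neq j}\|f_{ij}-x_{ij}\|^2=o(nm)$ in both settings. That is strong recovery.

Suppose instead that $a(\sigma)$ tends to a finite limit. The limit exceeds one, and we are in Setting M. Apply Proposition 2(ii) with $\gamma=\zeta/4$.

The bridges of the largest component of $H-F$ form a tree on its 2-edge-connected pieces. Delete a centroid piece of this tree, weighting pieces by their size. All remaining components of $H-F$ then have at most $(\zeta/2+o(1))N$ nodes. By Proposition 2(ii), the deleted piece has more than $\delta N$ nodes. Its edges are not bridges of $H$ and are not in $F$, so it lies in one part.

It follows that $\mathbb E\sum_{i\ne j}f_{ij}x_{ij}\ge(\delta^2-o(1))nm$. Since $\sum_{i\ne j}f_{ij}^2\le2nm$, we get $\mathrm{Corr}(f)\ge\delta^2/2$. ∎

### A.4 Proof of Lemma 1

The *level* of $R\in\mathcal G$ is the least integer $i\ge1$ with $\theta_n(|R|)\le i\eta$. Since $\theta_n\le1$, every level that occurs satisfies $(i-1)\eta<1$. Define
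$$\tau_i=\min\{\max(i-2,0)\,\eta,\ \tfrac12\},\qquad s_i=\frac{\tau_i}{1-\tau_i},\qquad\omega_i=D^{\tau_i-\eta-1}.$$
Then $\omega_i\ge D^{-2}$ and $\omega_i^{1+s_i}\le D^{-1-\eta}$.

For $i\ge2$, Proposition 1(i) bounds $\rho$ on all levels at least $i$ by $M_i:=m^{1/((i-1)\eta)}/n$. For $i\ge3$ with $(i-1)\eta<1$,
$$K^{1+s_i}M_i^{s_i}=n\,m^{(1+s_i)\left(\frac{\tau_i}{(i-1)\eta}-1\right)}\le n\,m^{-1/(i-1)}\le n\,m^{-\eta}.\tag{9}$$

Let $F_i$ be the $\nu$-mass of the levels at most $i$. These levels form an increasing union of balls with $\theta_n\le i\eta$. The hypothesis of Proposition 5 therefore gives
$$\lambda F_i\le D^{(i-3)\eta-1}.\tag{10}$$

**Setting M.** Here also $\lambda\le D^{-1/2-3\eta}$. Together with (10), this gives $\lambda F_i\le\omega_i$ for all $i$.

Let $\mathsf N_P$ be the composition of the $k$ kernels $\mathsf N$ along $P$. Split each factor according to the level of the argument of $\rho$. Let $h_i$ be $\lambda^k$ times the sum of the terms whose largest level is $i$. Then $\sum_ih_i=\lambda^k\mathsf N_P$, and
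$$\mathbb E_{z,z'}h_i\le\omega_i^k,\qquad\int h_i\,dy\le K\omega_i^k,\qquad h_i\le kKM_i\,\omega_i^{k-1}\quad(i\ge2).\tag{11}$$
For the last bound, choose a factor of level $i$ and bound it by $KM_i$. The other factors have row and column means at most $F_i$.

Give $h_i$ the exponent $s_i$. The first bound in (11) gives (b). For $i\le2$ we have $s_i=0$, and the second bound gives (c). For $i\ge3$, combining (11) and (9) gives (c):
$$\int h_i^{1+s_i}\,dy\le kD^2K^{1+s_i}M_i^{s_i}\,\omega_i^{(1+s_i)k}\le\Lambda D^{-(1+\eta)k}.$$

It remains to compare $w_P$ with $\lambda^k\mathsf N_P$. Let $\mathsf E$ be $K$ times the indicator that two states share a community. Let $\lambda_0=(K\lambda-1)/(K-1)\in[0,\lambda]$. Then
$$w=\lambda(\mathsf N-\mathsf E)+\lambda_0(\mathsf E-1)+1 .$$
The three terms annihilate one another under composition. Hence
$$w_P=\lambda^k\mathsf N_P+1-h_0,\qquad h_0=(\lambda^k-\lambda_0^k)\,\mathsf E+\lambda_0^k\ge0 .$$
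Using $K(\lambda-\lambda_0)=1-\lambda_0$ and $k\ge2$,
$$1-h_0\ge(1-\lambda_0)\sum_{j=0}^{k-1}(1-\lambda^j)\,\lambda_0^{k-1-j}\ge(1-\lambda)^2\ge c_0:=\big(1-(1+\epsilon)^{-1/2}\big)^2 .$$
Thus $w_P\ge c_0$ and $|u_P|\le h_0+\sum_{i\ge1}h_i$, and every one of these kernels satisfies (a).

Give $h_0$ the exponent of the largest level $i$ that occurs. There $F_i=1$, so $\lambda\le\omega_i$, and $M_i\ge1$ if $i\ge2$. The kernel $h_0$ has mean $\lambda^k$ and is at most $K\lambda^k$. So it satisfies (11), and hence (b) and (c).

**Setting S.** Now $K=\lambda=1$, and $u_P$ is the composition of the kernels $\mathsf N-1$. By Proposition 1(ii), $\mathrm{TV}=O(D^{-1/2-3\eta})=o(1)$.

For nonnegative numbers, $tt'\ge\min(t,1)+\min(t',1)-1$. So a composition of two kernels $\mathsf N$ is at least $1-2\,\mathrm{TV}$. Further compositions preserve this bound, and thus $w_P\ge1/2\ge c_0$.

Let $i_*$ be the least index with $\tau_{i_*}=1/2$. Then $(i_*-1)\eta<2/3$, so $M_{i_*}\ge\sqrt n$. The set $\mathcal B$ of elements with level below $i_*$ has Haar measure at most $1/M_{i_*}$. Write
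$$|\rho-1|\le\rho\mathbf 1_{\mathcal B}+\rho_*,\qquad\rho_*=|\rho\mathbf 1_{\mathcal B^c}-1|\le M_{i_*}.$$
The function $\rho\mathbf 1_{\mathcal B}+\rho_*$ has total mass at most $2\,\mathrm{TV}+2/\sqrt n\le\omega_{i_*}$. For $i<i_*$, (10) gives $F_i\le\omega_i$.

Repeat the construction of the $h_i$ with $\rho\mathbf 1_{\mathcal B}+\rho_*$ in place of $\rho$, treating $\rho_*$ as level $i_*$. Then $|u_P|\le\sum_{i\le i_*}h_i$. The bounds (11) hold, and hence so do (b) and (c). Property (a) holds because $h_i\le w_P$ for $i<i_*$, while $s_{i_*}=1$. ∎
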